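\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tloc}{T_{\mathrm{loc}}}
\newcommand{\pre}{\operatorname{pre}}
\newcommand{\afo}{\texttt{All-for-one}}

\title{Sharp thresholds for adaptive collaboration\\ in personalized distributed learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study personalized non-convex learning for a client with $N$ peers. At every point of the parameter space, at least $K$ peers have a gradient close to that of the client, but these peers are unknown and may change from point to point. The adaptive \afo{} algorithm of Philippenko et al.\ (2025) turns this into a speed-up of order $K$, provided that similarities are computed from exact gradients. We determine when a speed-up can be obtained from stochastic gradients alone. If $K\le N/2$, no algorithm improves on the $\eps^{-4}$ sample complexity of local SGD by more than a polylogarithmic factor, even with arbitrarily many noiseless peers. If $K/N$ exceeds $1/2$ by a fixed margin, the linear speed-up is attained up to logarithms. For losses whose gradient points outward on some sphere, as with weight decay, a second threshold appears at $1/3$. Above it, sufficiently many peers reduce the problem to a choice between two models, and $O(\eps^{-2})$ samples suffice. At $1/3$ and below, collaboration again gains at most logarithmic factors, even under the Polyak--\L{}ojasiewicz condition. This second threshold comes from Brouwer's fixed-point theorem.
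\end{abstract}

\section{Introduction}

A participant in distributed learning usually wants a model for its own data, and it collaborates because the samples of others may make that model cheaper to learn \cite{chayti,even}. The gain depends on choosing the right peers. With non-convex losses, a peer that is helpful in one region of the parameter space can be misleading in another, so the choice may have to be revised during training.

Formally, a target client, indexed by $0$, has a loss $R=R_0$ on $\R^d$, and $N$ peers have losses $R_1,\dots,R_N$. Client $k$ can compute unbiased estimates $g_k$ of $\nabla R_k$. The \afo{} algorithm \cite{even} updates the model of the target by
\[
\theta^{t+1}=\theta^t-\eta\sum_{k=0}^N\alpha_k^t\,g_k(\theta^t).
\]
Even et al.\ \cite{even} set the weights from known bounds on the heterogeneity. Philippenko et al.\ \cite{phil} instead compute them from the \emph{similarity ratios} $\big(1-\|\nabla R_k(\theta^t)-\nabla R(\theta^t)\|^2/\|\nabla R(\theta^t)\|^2\big)_+$. Their first convergence theorem needs no underlying cluster. If $K$ ratios are close to one at each iterate, the effective variance is divided by about $K$, whichever peers are involved.

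These ratios depend on exact gradients, which the target does not have. In \cite{phil} they are replaced in practice by a heuristic estimator, and finding an estimator with guarantees is left open. Behind this lies a question about all algorithms: \emph{if many peers are similar to the target at every point, can the target benefit from them without being told which they are?} We show that the answer depends sharply on the proportion $K/N$.

\paragraph{Related works.}
The closest guarantees for learned weights rely on a structure that does not move. Werner et al.\ \cite{werner} assume separated latent clusters. Tupitsa et al.\ \cite{tupitsa} compete with a fixed group of identical clients, up to the error of an auxiliary problem on the loss of the target. Kiselman and Levy \cite{kiselman} compete with the best fixed weights when the biases are constant in time. Byzantine-robust SGD typically assumes a fixed honest majority \cite{allenzhu,karimireddy} or a limited number of changes in the faulty workers \cite{dorfman}.

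On the negative side, Hanneke and Kpotufe \cite{hanneke} show that adaptation to unknown tasks can be impossible in classification. In our setting, the standard two-point argument only shows that order $\eps^{-2}$ samples are needed, which is the cost of checking one model. Local training costs order $\eps^{-4}$ \cite{ghadimi,arjevani}. The lower bounds of \cite{carmon,arjevani} hide the direction of the next step in a high-dimensional space, and a locally similar peer would reveal that direction. We keep the Bernoulli noise of \cite{arjevani} but need different hard functions. Finally, building a short list from untrusted data and selecting from it with trusted data is the semi-verified approach of Charikar et al.\ \cite{charikar}. Their good sources form a fixed set, whereas ours may change at every step.

\paragraph{Contributions.}
Let $\Tloc=\beta\Delta\sigma^2/\eps^4$ be the sample complexity of local SGD, where $\beta$ is the smoothness, $\Delta$ the initial gap and $\sigma^2$ the gradient variance. Table~\ref{tab:main} summarizes the results.
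\begin{itemize}[leftmargin=*,itemsep=0pt]
\item For $K\le N/2$, the target needs $\tilde\Omega(\Tloc)$ samples of its own, even if it knows the losses of all its peers (Theorem~\ref{thm:half}). No estimator of the similarity ratios can therefore preserve the oracle speed-up.
\item For $K\ge(1/2+\gamma)N$, a committee rule attains the linear speed-up (Theorem~\ref{thm:maj}).
\item For confined losses and $K\ge(1/3+\gamma)N$, enough peers can name two models, one of which is nearly stationary for the target. Then $O(\sigma^2/\eps^2)$ samples suffice (Theorem~\ref{thm:above}).
\item The constant $1/3$ is exact, including under the Polyak--\L{}ojasiewicz (PL) condition (Theorem~\ref{thm:third} and Corollary~\ref{cor:pl}).
\end{itemize}

\begin{table}[ht]
\centering
\caption{Worst-case sample complexity for a fixed proportion $K/N$. The entry marked $\dagger$ is for $N\le\beta\Delta/\eps^2$. In the second row, $N\to\infty$ with the dimension and the confinement radius held fixed.}
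\label{tab:main}
\begin{tabular}{lccc}
\toprule
& $K/N\le\frac13$ & $\frac13<K/N\le\frac12$ & $K/N>\frac12$\\
\midrule
Smooth losses, samples per client & $\tilde\Theta(\Tloc)$ & $\tilde\Theta(\Tloc)$ & $\tilde\Theta(\Tloc/N)^\dagger$\\
Confined losses, samples of the target & $\tilde\Theta(\Tloc)$ & $\Theta(\sigma^2/\eps^2)$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:back} sets up the model. Sections~\ref{sec:half} and~\ref{sec:third} present the two thresholds, and Section~\ref{sec:ccl} discusses limitations. The hard instances and the remaining proofs are in the supplementary material.

\section{Mathematical background: local similarity and a descent lemma}
\label{sec:back}

We write $[N]=\{1,\dots,N\}$. The notations $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide polylogarithmic factors that do not depend on $N$. The first two assumptions are standard.

\begin{assumption}[Smoothness]\label{as:smooth}
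Each $R_k$ is bounded below and has a $\beta$-Lipschitz gradient, and $R(0)-\inf R\le\Delta$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{as:var}
A query to client $k$ at $\theta$ returns, using fresh randomness, a vector $g$ with $\E g=\nabla R_k(\theta)$ and $\E\|g-\nabla R_k(\theta)\|^2\le\sigma^2$.
\end{assumption}

The third uses the affine heterogeneity bound of \cite{chayti,phil}, but lets the peers that satisfy it depend on the point.

\begin{assumption}[Local similarity]\label{as:sim}
For every $\theta\in\R^d$, the cluster
\[
\mathcal N(\theta)=\big\{k\in[N]:\ \|\nabla R_k(\theta)-\nabla R(\theta)\|^2\le b^2+c\|\nabla R(\theta)\|^2\big\}
\]
has at least $K$ elements.
\end{assumption}

For $b=0$ and $c<1$, this says that at least $K$ similarity ratios are at least $1-c$ at every point.

\begin{definition}[Budget and precision]
An algorithm chooses clients and query points adaptively, possibly at random. It has \emph{budget} $T$ if it queries each client at most $T$ times. It reaches \emph{precision} $\eps$ if its output satisfies $\E\|\nabla R(\hat\theta)\|\le\eps$.
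\end{definition}

We assume $\sigma\ge\eps$ and $\beta\Delta\ge8\eps^2$. \emph{All upper bounds assume $\sqrt c\le1/50$ and $b\le\tau:=\eps/300$. All lower bounds hold with $b=0$ and any fixed $c\in(0,1]$.} The next lemma is the usual analysis of normalized steps \cite{cutkosky}.

\begin{lemma}[Descent lemma]\label{lem:descent}
Let $\theta^0=0$ and $\theta^{t+1}=\theta^t-\frac{\eps}{4\beta}\hat g^t/\|\hat g^t\|$, with $0/0=0$, and let $H=\lceil32\beta\Delta/\eps^2\rceil$. Under Assumption~\ref{as:smooth}, if $\|\hat g^t-\nabla R(\theta^t)\|\le\frac14\|\nabla R(\theta^t)\|+e_t$ for all $t<H$, then
\[
\frac1H\sum_{t<H}\|\nabla R(\theta^t)\|\le\frac\eps2+\frac4H\sum_{t<H}e_t .
\]
\end{lemma}

Suppose that $\mathcal N(\theta^t)$ is revealed and that $\hat g^t$ averages $\lceil100\sigma^2/(K\eps^2)\rceil$ gradients from each of its members. Then we can take $\E e_t\le b+\eps/10\le\eps/8$. This recovers the oracle speed-up of \cite{phil} in our notation.

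\begin{property}[Oracle speed-up]\label{prop:oracle}
Under Assumptions~\ref{as:smooth}--\ref{as:sim}, an algorithm that is told $\mathcal N(\theta)$ at each iterate reaches precision $\eps$ with budget $O(\Tloc/K+\beta\Delta/\eps^2)$.
\end{property}

\section{Adaptive collaboration and the majority threshold}
\label{sec:half}

Our first result is that the speed-up of Property~\ref{prop:oracle} can disappear without the oracle, even if half of the peers are similar to the target at every point.

\begin{theorem}[No speed-up without a majority]\label{thm:half}
Let $b=0$, $c\in(0,1]$ and $K\le N/2$. There is a finite family of instances satisfying Assumptions~\ref{as:smooth}--\ref{as:sim}, all with the same noiseless peers, such that any algorithm reaching precision $\eps$ on the whole family needs at least
\[
\frac{\Tloc}{C\log^{11}\Tloc}
\]
queries to the target, whatever the number of queries to the peers. The constant $C$ depends only on $c$.
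\end{theorem}

The proof is in Appendices~\ref{app:hard} and~\ref{app:lower}. The loss of the target is a valley shaped like a binary tree of depth $\tilde\Omega(\beta\Delta/\eps^2)$, which slopes down towards a hidden leaf. The peers reveal the tree. At each fork, however, the way down may be left, right or back, and only the target can tell which, at a cost of $\tilde\Omega(\sigma^2/\eps^2)$ samples.

Three possibilities call for three types of peers. To manage with two, we add an unbounded coordinate along which the three possibilities take turns. Two of them always look alike at the fork, and the stationary points that this would create are removed by a slope in the new coordinate.

\begin{remark}
Theorem~\ref{thm:half} does not contradict \cite{phil}, whose guarantees use exact ratios. It shows that, in the worst case, the information in these ratios costs about as much as training alone.
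\end{remark}

With a majority, the peers can take over this task. We use the following classical median \cite{hsu}.

\begin{definition}[Median and reports]\label{def:report}
The \emph{median} of finitely many vectors is one among them for which the smallest ball centered at it and containing more than half of the vectors has minimal radius. Given $\gamma\in(0,1/2]$, a \emph{report} of a peer at $\theta$ is the median of $\lceil8\log(2/\gamma)\rceil$ independent averages of $\lceil36\sigma^2/\tau^2\rceil$ stochastic gradients at $\theta$.
\end{definition}

The \emph{committee rule} runs the iteration of Lemma~\ref{lem:descent} and returns a uniformly random iterate. At each step it draws $M=\lceil2\gamma^{-2}\log(5H^2)\rceil$ peers uniformly with replacement and takes for $\hat g^t$ the median of their reports. It stops and returns $0$ if a peer is drawn more than $\lceil2eHM/N+\log_2(30H^2M)\rceil$ times in total.

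\begin{theorem}[Linear speed-up with a majority]\label{thm:maj}
Under Assumptions~\ref{as:smooth}--\ref{as:sim} with $K\ge(1/2+\gamma)N$, the committee rule reaches precision $\eps$ without querying the target, with budget
\[
\tilde O\Big(\frac{\Tloc}{\gamma^2N}+\frac{\sigma^2}{\eps^2}\Big).
\]
\end{theorem}

When $\eps/\sqrt{\beta\Delta}$ is below a numerical constant, every randomized algorithm needs $\Omega(\Tloc)$ queries to reach precision $\eps$ with a single oracle \cite[Theorem~3]{arjevani}. Taking all clients identical gives a budget of $\Omega(\Tloc/N)$. For fixed $\gamma$ and $N\le\beta\Delta/\eps^2$, the optimal speed-up thus jumps from $\tilde\Theta(1)$ to $\tilde\Theta(N)$ at $K/N=1/2$.

\section{Application to confined losses: a second threshold at one third}
\label{sec:third}

The unbounded coordinate in the proof of Theorem~\ref{thm:half} cannot be avoided. The answer changes once the gradient flow of the target stays in a known ball.

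\begin{assumption}[Confinement]\label{as:conf}
For a known $D>0$, $\langle\nabla R(\theta),\theta\rangle\ge0$ whenever $\|\theta\|=D$.
\end{assumption}

A $G$-Lipschitz loss with weight decay $\frac\lambda2\|\theta\|^2$ satisfies this with $D=G/\lambda$. Let $\mathcal B=\{\|\theta\|\le D\}$, and call a field $V:\mathcal B\to\R^d$ \emph{outward} if $\langle V(\theta),\theta\rangle\ge0$ on the boundary. A continuous outward field has a zero. Otherwise $\theta\mapsto-DV(\theta)/\|V(\theta)\|$ would have no fixed point, contradicting Brouwer's theorem.

If $K>N/3$, two of any three clusters intersect. The peers then leave essentially two candidates for the gradient at each point. The correct candidate can still switch at every step, so exponentially many trajectories may be compatible with the peers. Nevertheless, two points serve all compatible losses.

\begin{lemma}[Two points suffice]\label{lem:two}
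Let $\delta>0$ and let $\mathcal V$ be a non-empty family of outward fields on $\mathcal B$, uniformly bounded and uniformly Lipschitz. Suppose that, at each point, two of any three members of $\mathcal V$ are within distance $\delta$. Then there are $\theta_1,\theta_2\in\mathcal B$ such that every $V\in\mathcal V$ satisfies $\min(\|V(\theta_1)\|,\|V(\theta_2)\|)\le6\delta$.
\end{lemma}

\begin{proof}
Fix $V_1\in\mathcal V$. The function $m(\theta)=\sup_{W\in\mathcal V}\|W(\theta)-V_1(\theta)\|$ is continuous, so the sets $\{\|W-V_1\|>m-\delta\}$, for $W\in\mathcal V$, form an open cover of $\mathcal B$. Take a finite partition of unity $(\varphi_W)$ subordinate to it. The field $V_2=\sum_W\varphi_WW$ is continuous and outward. We claim that, for every $V\in\mathcal V$ and at every point,
\begin{equation}\label{eq:alt}
\|V-V_1\|\le2\delta\quad\text{or}\quad\|V-V_2\|\le\delta .
\end{equation}
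If the first inequality fails, then $m>2\delta$, so $\|W-V_1\|>\delta$ whenever $\varphi_W>0$. The hypothesis applied to $(V,V_1,W)$ gives $\|V-W\|\le\delta$, and averaging over $W$ proves the claim.

Let $\Omega=\{\|V_1-V_2\|>3\delta\}$, and let $\Omega_1$ be the union of its connected components that contain a zero of $V_1$. Set $\lambda=\min(1,\|V_1-V_2\|/\delta-3)$ on $\Omega_1$ and $\lambda=0$ elsewhere. The components are open in $\mathcal B$ and $\lambda$ tends to $0$ at the boundary of $\Omega$, so $\lambda$ is continuous. Hence $(1-\lambda)V_1+\lambda V_2$ has a zero $\theta_2$.

If $\|V_1-V_2\|\le4\delta$ at $\theta_2$, both fields have norm at most $4\delta$ there, and \eqref{eq:alt} gives the result with $\theta_1=\theta_2$. Otherwise $\theta_2\in\Omega$. It must lie in $\Omega_1$, since outside $\Omega_1$ it would be a zero of $V_1$. Thus $\lambda(\theta_2)=1$ and $V_2(\theta_2)=0$, and the component of $\theta_2$ contains a zero $\theta_1$ of $V_1$. For each $V$, the two conditions in \eqref{eq:alt} define disjoint closed subsets covering this component, so one of them holds on all of it. Therefore $\|V(\theta_1)\|\le2\delta$ or $\|V(\theta_2)\|\le\delta$.
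\end{proof}

The algorithm spreads the peers at random over a net of $\mathcal B$ and collects one report from each. It applies Lemma~\ref{lem:two} to the fields compatible with the reports, and the target chooses between the two resulting points.

\begin{theorem}[Above one third]\label{thm:above}
Let Assumptions~\ref{as:smooth}--\ref{as:conf} hold with $K\ge(1/3+\gamma)N$ and $\gamma\in(0,1/2]$. Suppose $N\ge\gamma^{-2}\big(C(1+\beta D/\eps)\big)^{d+1}$, where $C$ is a numerical constant. Then an algorithm with budget $O(\sigma^2\eps^{-2}\log(1/\gamma))$ achieves $\E\|\nabla R(\hat\theta)\|^2\le\eps^2$. It makes $O(\sigma^2/\eps^2)$ queries to the target.
\end{theorem}

For $K\le N/2$, this number of queries to the target is optimal up to a constant (Lemma~\ref{lem:lecam}). The proportion $1/3$ is optimal as well.

\begin{theorem}[At one third]\label{thm:third}
For $K\le N/3$, Theorem~\ref{thm:half} holds with instances that also satisfy Assumption~\ref{as:conf}, for a dimension $d$ and a radius $D$ that do not depend on $N$.
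\end{theorem}

Since $d$ and $D$ do not depend on $N$, Theorems~\ref{thm:above} and~\ref{thm:third} apply to the same class of losses when $N$ is large. The same transition occurs for the excess loss when the target is $\mu$-PL, that is, when $\|\nabla R\|^2\ge2\mu(R-\inf R)$.

\begin{corollary}[PL losses]\label{cor:pl}
Let Assumptions~\ref{as:smooth}--\ref{as:conf} hold with a $\mu$-PL target, and consider the goal $\E R(\hat\theta)-\inf R\le\rho$. Assume $\mu\le\beta$, $\sigma^2\ge2\mu\rho$ and $\Delta\ge C\rho$, where $C$ depends only on $c$. If $K\le N/3$, the target needs $\tilde\Omega(\beta\sigma^2/(\mu^2\rho))$ queries in the worst case. If $K\ge(1/3+\gamma)N$ and $N$ is large enough, it needs only $O(\sigma^2/(\mu\rho))$.
\end{corollary}

The first rate is the statistical cost of training alone on PL losses \cite{masiha}. The second is smaller by the condition number $\beta/\mu$.

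\begin{remark}[Exact gradients]
The gap between two and three candidates does not come from noise. Suppose we know a few smooth functions, and at each point one of them has the gradient of a confined loss $R$ up to a small relative error. With two functions, the proof of Theorem~\ref{thm:above} finds an $\eps$-stationary point from two evaluations of $\nabla R$. With three, the proof of Theorem~\ref{thm:third} with $p=1$ shows that $\tilde\Omega(\beta\Delta/\eps^2)$ evaluations are needed, essentially as many as gradient descent uses without help.
\end{remark}

\section{Conclusion}
\label{sec:ccl}

When collaborators must be identified from data, the value of local gradient similarity depends on the proportion of similar peers. The critical proportion is $1/2$ for smooth losses. It is $1/3$ for confined losses in a large population.

\textbf{Broader impact.}
A method that selects a minority of peers by their current gradients needs an additional assumption, such as persistence of the cluster, before it can promise a dimension-free gain.

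\textbf{Limitations and open directions.}
First, Theorem~\ref{thm:above} is information-theoretic and uses a number of peers exponential in $d$. We do not know whether polynomially many suffice. Second, the upper bounds require a small $c$, and the thresholds may differ for $c$ close to $1$. Third, the committee rule saves samples but not wall-clock time, and we have not determined the best dependence on $\gamma$. Finally, the lower bounds use worst-case noise, and their logarithmic factors are not optimized.

\newpage
\appendix
\begin{center}{\Large\bf Supplementary material}\end{center}

Appendix~\ref{app:hard} builds the two families of hard instances. Appendix~\ref{app:proofs} proves the results of the main text.

\section{Hard instances}
\label{app:hard}

\subsection{Construction}

Fix a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi'>0$ on $(0,1)$. Let $A=3+\max\chi'\ge4$. The construction has three parameters: an even number $n\ge4$ of \emph{cells}, an integer cell length $\ell\ge20+\log n$, and a stiffness $\Lambda\ge1$. Define
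\begin{gather*}
q(z)=\chi(4z-1),\qquad S(z)=\chi\Big(\frac{z+3}6\Big),\qquad r(s)=\Big(1+\int_{-\infty}^s\chi\Big)^{1/2},\\
\nu(s)=\chi(s)-\chi(s-2),\qquad \kappa(s)=\chi(s+1)-\chi(s-4),\qquad \omega(s)=A\int_{s-1-\ell}^{s-1}\chi,\\
h_\pm(s,z)=\omega(s)q(\pm z)+\nu(s)S(\pm z),\qquad h_0(s)=A\int_{s-1}^\infty(1-\chi),\\
U(s,z)=\begin{cases}\chi(s-2)(1-z^2)^2&\text{if }z^2\le1,\\(1-z^2)^2&\text{if }1\le z^2\le2,\\2z^2-3&\text{if }z^2\ge2,\end{cases}
\qquad G(s,y)=r(s)^2\,U\Big(s,\frac y{r(s)}\Big).
\end{gather*}
The functions $h_+,h_-,h_0$ are non-negative, and
\begin{equation}\label{eq:supp}
h_\pm=0\ \text{ if }s\le0,\qquad h_0=0\ \text{ if }s\ge2,\qquad h_\pm=0\ \text{ if }s\ge3\text{ and }\pm z\le\tfrac14 .
\end{equation}
The function $G$ creates a growing ridge between two valleys $z=\pm1$. The term $\nu S$ steers towards one of them, and $\omega q$ rewards progress along it.

For $(x,y)\in\R\times\R^n$ put $s_j=x-j\ell$, $r_j=r(s_j)$ and $z_j=y_j/r_j$. Here $x$ is the depth in the tree, and the signs of the $y_j$ record the path. For a hidden leaf $v\in\{\pm1\}^n$, let
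\[
Q_j=\prod_{i\le j}q(v_iz_i),\qquad Q_0=1,\qquad \pre_v=\max\{j\le n:\ v_iy_i>0\text{ for all }1\le i\le j\}.
\]
A superscript $j$ means evaluation at $s=s_j$, $y=y_j$ and $z=z_j$.

\paragraph{First family (three peers).}
Let $e(x)=x+(3-x)_+^2+(x-(n+1)\ell-2)_+^2$ and $F=e(x)+\Lambda\sum_{j=1}^nG^j$. The target and its peers are
\[
f_v=F-\omega(x)-\sum_{j=1}^nQ_{j-1}h_{v_j}^j,\qquad P_0=F,\qquad P_\pm=F-\omega(x)-\sum_{j=1}^n\big(h_\pm+(1-\kappa)h_\mp\big)^j .
\]

\paragraph{Second family (two peers).}
Add a coordinate $u\in\R$ and put $w=u/\ell$. Consider three phases $\mathcal I_+=[0,1]$, $\mathcal I_-=[2,3]$ and $\mathcal I_0=[4,5]$, taken modulo $6$. For $o\in\{+,-,0\}$, let $\mathcal J_o$ be the middle third of $\mathcal I_o$. Fix smooth $6$-periodic functions of $w$ as follows.
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item $a_o$ takes values in $[0,1]$, equals $1$ outside $\mathcal I_o$ and vanishes on $\mathcal J_o$.
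\item $L_o$ has derivative $-A'$ outside $\mathcal J_o$, where $A'=2+\max_o\sup|a_o'\kappa h_o|$ does not depend on $\ell$. Adding a constant, we arrange that $L_+=L_-$ on $\mathcal I_0$.
\item $\pi_0$ takes values in $[0,1]$, equals $1$ on $\mathcal I_+$ and vanishes on $\mathcal I_-$.
\end{itemize}
Set $\zeta(s)=\chi(2-4|s|/\ell)$, $\pi=(1-\chi(s-3))\pi_0(w)+\chi(s-3)\chi(2z+\frac12)$, and
\[
E_o=a_o\kappa h_o+\zeta L_o,\qquad \Gamma_*=-(1-a_+\kappa)h_+-(1-a_-\kappa)h_-+\zeta\big(\pi L_++(1-\pi)L_-\big).
\]
With $\tilde F=F+\sqrt{1+w^2}$, the target and its peers are
\begin{gather*}
\tilde f_v=f_v+\sqrt{1+w^2}+\sum_{j=1}^n\big(Q_{j-1}E_{v_j}^j+(1-Q_{j-1})E_0^j\big),\\
\tilde P_1=\tilde F+\sum_{j=1}^nE_0^j,\qquad \tilde P_2=\tilde F-\omega(x)+\sum_{j=1}^n\Gamma_*^j .
\end{gather*}
Gradients are taken in the variables $\theta=(x,y)$ or $\theta=(x,y,u)$.

\begin{lemma}\label{lem:hard}
For each $c\in(0,1]$ there are constants $\Lambda$, $\ell_0\ge20$ and $C_c\ge1$ such that the following holds for all $\ell\ge\ell_0+\log n$ and all $v$.
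\begin{enumerate}[label=(\roman*),leftmargin=*,itemsep=0pt]
\item The two targets and five peers are $C_c\ell$-smooth and coercive, and their values at $0$ exceed their minima by at most $C_cn\ell$.
\item At every point, some $P\in\{P_0,P_+,P_-\}$ satisfies $\|\nabla P-\nabla f_v\|^2\le c\|\nabla f_v\|^2$. The same holds for $\tilde f_v$ with $P\in\{\tilde P_1,\tilde P_2\}$.
\item If $\pre_v<n$, then $\|\nabla f_v\|\ge1/\ell$ and $\|\nabla\tilde f_v\|\ge1/\ell$.
\item Each target can be written as $f_\circ+\sum_{j=1}^n\varphi_j$, where $f_\circ$ does not depend on $v$ and $\varphi_j$ depends on $v$ only through $v_1,\dots,v_j$. Moreover $\|\nabla\varphi_j\|\le C_c\ell$, and $\nabla\varphi_j=0$ wherever $j>\pre_v+1$.
\item $f_v$ satisfies Assumption~\ref{as:conf} with a radius independent of $v$, and it is $(C_cn\ell)^{-1}$-PL. If $\pre_v<n/2$, then $f_v-\min f_v\ge n\ell/2$.
\end{enumerate}
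\end{lemma}

\subsection{Proof of Lemma~\ref{lem:hard}}

Below, $C$ denotes numerical constants, independent of $n$, $\ell$, $\Lambda$ and $c$. We repeatedly use that a smooth function has zero gradient where it attains its maximum or minimum. For instance, \eqref{eq:supp} also holds for the gradients.

\paragraph{Step 1: elementary bounds.}
We have $\max(1,s)\le r(s)^2\le1+s_+$, so
\begin{equation}\label{eq:harm}
\sum_{j:\,s_j\ge0}r_j^{-2}\le1+\frac{1+\log n}\ell\le2 .
\end{equation}
The function $G$ is $C^1$ and piecewise $C^2$, with
\[
\partial_yG=r\,\partial_zU,\qquad \partial_sG=\chi(s)\big(U-\tfrac z2\partial_zU\big)+r^2\partial_sU .
\]
Here $U-\frac z2\partial_zU=-3$ for $z^2\ge2$, and $\partial_sU=0$ unless $2<s<3$ and $|z|<1$. It follows that
\begin{align}
&\partial_sG\ge\chi(s)U&&\text{if }|z|\le1,\label{eq:in}\\
&|\partial_sG|\le C\chi(s)|\partial_yG|/r\ \text{ and }\ U\le(\partial_zU)^2&&\text{if }|z|\ge1,\text{ or if }|z|\ge\tfrac12\text{ and }s\ge3.\label{eq:out}
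\end{align}
Also $|\partial_{yy}G|\le C$, $|\partial_{sy}G|\le C/r$ and $|\partial_{ss}G|\le C/r^2$, and the last two derivatives vanish for $s\le0$. By \eqref{eq:harm}, $F$ is $C\Lambda$-smooth.

Next write $q_i=q(v_iz_i)$ and $\Sigma=\sum_{i\le j}(1-q_i)$. Since $1-q\ge0$ has a bounded second derivative, $q'^2\le C(1-q)$. The product of the $q_i$ with at most two factors omitted is at most $\exp(2-\Sigma)$. Hence, as a function of $z$, $Q_j$ has a gradient of norm at most $C\sqrt\Sigma\exp(-\Sigma)\le C$ and a Hessian of norm at most $C+C\Sigma\exp(-\Sigma)\le C$.

Only coordinates $i\le j$ with $|z_i|\le1/2$ contribute to these derivatives. For such coordinates,
\[
\partial_{y_i}z_i=r_i^{-1},\qquad|\partial_xz_i|\le Cr_i^{-2},\qquad|\partial_x\partial_{y_i}z_i|\le Cr_i^{-3},\qquad|\partial_x^2z_i|\le Cr_i^{-4}.
\]
As $r_i\ge r_j$, the chain rule and \eqref{eq:harm} give
\begin{equation}\label{eq:Q}
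\|\nabla Q_j\|\le C/r_j,\qquad\|\nabla^2Q_j\|\le C/r_j^2\qquad\text{if }s_j\ge0 .
\end{equation}
The same bounds hold for $q(\pm z_j)$.

\paragraph{Step 2: proof of (i) and (iv).}
We have $0\le\omega\le A\ell$. At any point, at most two of the $\omega(s_j)$ have a non-zero first or second derivative, and these derivatives are bounded by $C$. By \eqref{eq:harm} and \eqref{eq:Q}, the sums $\sum_j\omega(s_j)Q_j$ and $\sum_j\omega(s_j)q(\pm z_j)$ are $C\ell$-smooth. All other cell terms added to $F$ vanish unless $|s_j|<\ell/2$, which holds for at most one $j$. They are bounded by $C$ together with their first two derivatives. This proves smoothness.

Each of the seven functions is within $Cn\ell$ of $F$ or $\tilde F$, which are non-negative, coercive and at most $10$ at the origin. This proves (i). For (iv), take $\varphi_j=-Q_{j-1}h_{v_j}^j$ in the first family and $\varphi_j=Q_{j-1}(E_{v_j}-E_0-h_{v_j})^j$ in the second. If $j>\pre_v+1$, then $Q_{j-1}$ vanishes in a neighborhood of the point.

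\paragraph{Step 3: points on a ridge.}
Call cell $j$ \emph{locked} if $s_j\ge\ell/2$ and \emph{current} if $-\ell/2\le s_j<\ell/2$. Call a point \emph{clean} if $|z_j|>1/2$ for all locked cells. At any point, define
\[
I=\{j:s_j\ge3,\ |z_j|\le\tfrac12\},\qquad J=\{j\in I:|z_j|\ge\tfrac14\},\qquad\varrho^2=\sum_{j\in J}r_j^2 .
\]
By \eqref{eq:in} and \eqref{eq:out}, $\partial_xF\ge e'(x)+\frac12\Lambda|I|-C\sum_{j:s_j\ge0}|\partial_{y_j}F|/r_j$. For $j\in J$ we have $|\partial_{y_j}F|\ge\frac34\Lambda r_j$. With Cauchy--Schwarz and \eqref{eq:harm}, this gives
\begin{equation}\label{eq:F}
e'(x)+\tfrac12\Lambda|I|\le C\|\nabla F\|,\qquad\Lambda\varrho\le C\|\nabla F\| .
\end{equation}

Let $f\in\{f_v,\tilde f_v,\tilde P_1\}$ and view $f-F$ as a function of $(x,z,w)$. Its derivatives in $x$ and $w$ are at most $C$. For $j\in J$, its derivative in $z_j$ is at most $Cr_j^2$, because $\sum_{i\ge j}\omega(s_i)\le As_j$. For $j\notin J$, this derivative vanishes unless $0<s_j<3$ and $|z_j|\le3$, in which case it is at most $C$. Finally $|J|\le\sqrt2\varrho$ by \eqref{eq:harm}. The chain rule yields
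\begin{equation}\label{eq:dev}
\|\nabla f-\nabla F\|\le C(1+\varrho).
\end{equation}

At a point that is not clean, $I\ne\emptyset$ and $e'(x)\ge1$, so $\|\nabla F\|\ge\Lambda(1+\varrho)/C$. For $\Lambda$ large enough in terms of $c$, we get $\|\nabla F\|\ge2$ and $\|\nabla f-\nabla F\|\le\frac{\sqrt c}4\|\nabla F\|$. Thus (iii) holds at such points, and so does (ii), with the peers $P_0$ and $\tilde P_1$.

\paragraph{Step 4: three peers suffice at clean points.}
At a clean point, every locked cell has $q(\pm z_j)$ locally constant in $\{0,1\}$, with $q(z_j)+q(-z_j)=1$.

Suppose first that no cell is current. If $x<\ell/2$, or if all cells are locked and $Q_n=1$, then $\nabla f_v=\nabla P_+$ and $\nabla\tilde f_v=\nabla\tilde P_2$. If all cells are locked and $Q_n=0$, then $\nabla f_v=\nabla P_0$ and $\nabla\tilde f_v=\nabla\tilde P_1$.

Now let cell $i$ be current. Define the \emph{state} $o$ as the sign of $v_i$ if $Q_{i-1}=1$, and as $0$ otherwise. Writing $s_0=x$, we have $\omega'(s_j)=0$ for $j<i-1$ and $\omega'(s_{i-1})=-h_0'(s_i)$. Therefore
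\begin{equation}\label{eq:local}
\nabla f_v=\nabla\big(F+h_0^i-h_o^i\big),\qquad\nabla P_\pm=\nabla\big(F+h_0^i-h_\pm^i-((1-\kappa)h_\mp)^i\big).
\end{equation}
If $o=0$, then $\nabla f_v=\nabla P_0$. If $o=\pm$, then $\nabla f_v=\nabla P_\pm$ unless $s_i>4$ and $\mp z_i>1/4$. In that last case $\nabla f_v=\nabla P_0$ by \eqref{eq:supp}. This proves (ii) for $f_v$.

\paragraph{Step 5: the gradient of $f_v$ is large away from the hidden leaf.}
Let $Z_v$ be the set where all cells are locked and $v_jz_j>1/2$ for all $j$. On it, $\pre_v=n$. We show that, for a numerical constant $\eta\in(0,1)$,
\begin{equation}\label{eq:eta}
\|\nabla f_v\|\ge\eta\qquad\text{outside }Z_v .
\end{equation}
Only clean points remain to be treated. If $x<\ell/2$, then $\partial_xf_v=e'(x)-\omega'(x)\le-1$. If $x\ge\ell/2$ and $\nabla f_v=\nabla F$, we use \eqref{eq:F} and $e'(x)\ge1$. So let cell $i$ be current with $o\ne0$, and suppose $\|\nabla f_v\|<\eta$.

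Put $s=s_i$, $z=v_iz_i$ and $\psi(s,z)=s+h_0(s)+\Lambda r(s)^2U(s,z)-h_+(s,z)$. By \eqref{eq:harm} and \eqref{eq:out}, the locked terms $\Lambda G^j$ contribute at most $C\eta$ in absolute value to $\partial_xf_v$. Hence \eqref{eq:local} gives
\begin{equation}\label{eq:psi}
|\partial_z\psi|\le r\eta,\qquad|\partial_s\psi|\le C(1+|z|)\eta .
\end{equation}
With $X=\Lambda(\chi(s)U+r^2\partial_sU)\ge0$, these derivatives are
\begin{align*}
\partial_z\psi&=\Lambda r^2\partial_zU-\omega(s)q'(z)-\nu(s)S'(z),\\
\partial_s\psi&=1-A(1-\chi(s-1))-A\chi(s-1)q(z)-\nu'(s)S(z)+X .
\end{align*}
If $|z|\ge1$, then $q'(z)=0$, so $|\partial_zU|\le C/\Lambda$. For $\Lambda$ large, this forces $|z|\le2$ and, by \eqref{eq:out}, $X\le1/2$. In particular $|z|\le2$ in all cases. We now distinguish three ranges of $s$.
\begin{itemize}[leftmargin=*,itemsep=2pt]
\item Let $s\le1$. Then $\nu'\ge0$, and $X=0$ if $|z|\le1$. So $\partial_s\psi\le\frac32-A\le-1$.
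\item Let $1\le s\le2$. Then $\nu=1$ and $r\le2$. If $z\le1$, then $\partial_z\psi\le-S'(z)\le-1/C$, which contradicts \eqref{eq:psi} for small $\eta$. So $z>1$, $q(z)=1$ and $\partial_s\psi\le\frac32-A\le-1$.
\item Let $s\ge2$, so that $\nu'\le0$. If $z\le1/4$, then $\partial_s\psi\ge1$. If $1/4<z<1$, put $a=\chi(s-2)$. Then
\[
r\eta\ge-\partial_z\psi\ge\Lambda r^2a(1-z^2)+(1-a)/C .
\]
Since $r\le2$ whenever $a<1$, a small $\eta$ forces $a\ge1/2$ and $\Lambda(1-z^2)\le2\eta$. Hence $q(z)=1$ and $X\le C\Lambda(1-z^2)^2\le1/2$. These two conclusions also hold if $z\ge1$. They give $\partial_s\psi\le\frac32-A+\max\chi'\le-1$.
\end{itemize}
In every case $|\partial_s\psi|\ge1$. This contradicts \eqref{eq:psi} for small $\eta$, and proves \eqref{eq:eta}. Taking $\ell_0\ge1/\eta$ gives (iii) for $f_v$.

\paragraph{Step 6: the second family.}
Write $f\approx f'$ if $\|\nabla f-\nabla f'\|\le C/\ell$ at the point considered. The functions $\sqrt{1+w^2}$, $\zeta L_o$ and $\zeta\pi_0L_o$ are all $\approx0$. At a clean point with current cell $i$ and state $o$, put $\Gamma_o=-(1-a_o\kappa)h_o+\zeta L_o$. As in \eqref{eq:local},
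\[
\nabla\tilde f_v=\nabla(\tilde F+h_0^i+\Gamma_o^i),\qquad\nabla\tilde P_1=\nabla(\tilde F+h_0^i+\Gamma_0^i),\qquad\nabla\tilde P_2=\nabla(\tilde F+h_0^i+\Gamma_*^i).
\]
If $s_i\in[-1,5]$ and $w\notin\mathcal J_o$, then $\zeta=1$ and $\ell\,\partial_u\tilde f_v\le1+a_o'\kappa h_o-A'\le-1$. At all other clean points $\tilde f_v\approx f_v$. With \eqref{eq:eta}, this proves (iii) for $\ell_0$ large.

For (ii), it remains to treat clean points with a current cell. The state $0$ is matched exactly by $\tilde P_1$. The states $+$ and $-$ are symmetric, so let $o=+$ and $(s,z)=(s_i,z_i)$. By \eqref{eq:supp}:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item if $s\le0$, then $\tilde f_v\approx f_v\approx\tilde P_2$;
\item if $s\ge3$ and $z\le1/4$, then $\tilde f_v\approx f_v\approx\tilde P_1$.
\end{itemize}
In both cases \eqref{eq:eta} bounds the relative error by $C/\ell$, which is at most $\sqrt c$ for $\ell_0$ large. If $s\ge4$ and $z\ge1/4$, then $h_-=0$ and $\pi=1$, so $\nabla\tilde f_v=\nabla\tilde P_2$.

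In the remaining region we have $0\le s\le4$, hence $\kappa=\zeta=1$, and either $s\le3$ or $z\ge1/4$. There one peer matches exactly, depending on the phase:
\begin{itemize}[leftmargin=*,itemsep=0pt]
\item if $w\in\mathcal I_+$, then $a_-=1$ and $\pi=1$, so $\nabla\tilde f_v=\nabla\tilde P_2$;
\item if $w\in\mathcal I_0$, then $a_-=1$, and $L_+,L_-$ agree together with their derivatives, so $\nabla\tilde f_v=\nabla\tilde P_2$;
\item otherwise $a_+=a_0=1$ and $L_+'=L_0'$, so $\nabla\tilde f_v=\nabla\tilde P_1$.
\end{itemize}

\paragraph{Step 7: proof of (v).}
The functions $e'(x)-2x$, $\partial_sG$ and $\nabla(f_v-F)$ are bounded, and $|\partial_yG-4y|\le Cr$. So $\nabla f_v(\theta)=(2x,4\Lambda y)+o(\|\theta\|)$ as $\|\theta\|\to\infty$, uniformly in $v$. This gives confinement.

For the PL inequality, consider first a point outside $Z_v$ and let $g=1+\|\nabla F\|$. For $\Lambda$ large, \eqref{eq:F}, \eqref{eq:dev} and \eqref{eq:eta} give $g\le C\|\nabla f_v\|$. We also have $|e'(x)|+\Lambda|I|\le Cg$, by \eqref{eq:F} if $x\ge3$, and because $\partial_xF=e'(x)$ and $I=\emptyset$ otherwise. Hence $|x|\le C(n\ell+g)$ and $e(x)\le C(n\ell+g^2)$.

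Cells covered by \eqref{eq:out} satisfy $\Lambda G^j\le(\partial_{y_j}F)^2$. Cells in $I$ satisfy $G^j\le1+|x|$. At most one other cell has $G^j\ne0$, and for it $G^j\le4$. Summing,
\[
f_v-\min f_v\le F+Cn\ell\le C\Lambda n\ell\,g^2\le C\Lambda n\ell\,\|\nabla f_v\|^2 .
\]

On $Z_v$ we have $f_v=\phi(x)+\Lambda\sum_jG^j$, where, with $x_1=(n+1)\ell+1$,
\[
\phi'(x)=1-A+A\chi(x-x_1)+2(x-x_1-1)_+ .
\]
This derivative is non-decreasing, has a simple zero in $(x_1,x_1+1)$ and grows linearly at infinity. So $\phi-\min\phi\le C\ell\phi'^2$ for $x\ge(n+\frac12)\ell$. By \eqref{eq:harm} and \eqref{eq:out}, $|\phi'|\le C\|\nabla f_v\|$ and $\Lambda\sum_jG^j\le\|\nabla f_v\|^2$. The minimum of $f_v$ is attained in $Z_v$ by \eqref{eq:eta}, so it equals $\min\phi$. This proves the PL inequality on $Z_v$.

Finally let $\pre_v<n/2$. The number $k$ of non-zero terms $Q_{j-1}h_{v_j}^j$ is at most $\min(n/2,x_+/\ell)$. Since $e(x)\ge x_+$,
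\[
f_v\ge k\ell-A\ell(k+1)-1\ge-(A-1)n\ell/2-A\ell-1 .
\]
At $x=x_1+1$ and $z=v$, the value of $f_v$ is $2-(A-1)(n+1)\ell$. The difference is at least $(A-1)n\ell/2-\ell-3\ge n\ell/2$. \qed

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:descent} and Theorem~\ref{thm:maj}}

\begin{proof}[Proof of Lemma~\ref{lem:descent}]
Let $\eta=\eps/(4\beta)$ and $g=\nabla R(\theta^t)$. We have $\langle g,\hat g^t/\|\hat g^t\|\rangle\ge\|g\|-2\|\hat g^t-g\|\ge\frac12\|g\|-2e_t$. By smoothness,
\[
R(\theta^{t+1})\le R(\theta^t)-\tfrac\eta2\|g\|+2\eta e_t+\tfrac12\beta\eta^2 .
\]
Sum over $t<H$ and use $2\Delta/(\eta H)+\beta\eta\le\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:maj}]
If more than half of some vectors lie within distance $r$ of $g$, their median lies within $3r$ of $g$. Indeed, its ball has radius at most $2r$ and contains one of those vectors. By Chebyshev's inequality, each average in Definition~\ref{def:report} has error at most $\tau/3$ with probability at least $3/4$. By Hoeffding's inequality,
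\begin{equation}\label{eq:report}
\text{a report of peer $k$ at $\theta$ is within $\tau$ of $\nabla R_k(\theta)$ with probability at least $1-\gamma/2$.}
\end{equation}

Consider first the run without the stopping rule. Given the past, each report at step $t$ is within $2\tau+\sqrt c\|\nabla R(\theta^t)\|$ of $\nabla R(\theta^t)$ with probability at least $(\frac12+\gamma)(1-\frac\gamma2)\ge\frac12+\frac\gamma2$, independently of the others. So this holds for more than half of the reports at every step, except with probability at most $H\exp(-M\gamma^2/2)\le1/(5H)$. On this event, Lemma~\ref{lem:descent} applies with $e_t=6\tau$, and the average gradient norm is at most $0.6\eps$.

Let $k$ be the cap on the number of draws. The probability that some peer reaches it is at most
\[
N\Big(\frac{eHM}{Nk}\Big)^k\le eHM\,2^{1-k}\le\frac1{5H}.
\]
Every iterate satisfies $\|\nabla R(\theta^t)\|\le\sqrt{2\beta\Delta}+H\eps/4\le H\eps$, so the two bad events add at most $0.4\eps$ to the expectation. The budget is $k$ times the cost of one report.
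\end{proof}

\subsection{Proof of Theorem~\ref{thm:above}}

\begin{proof}
Let $\mathcal G\subset\mathcal B$ be a $(\tau/\beta)$-net of $\mathcal B$ with $|\mathcal G|\le(1+2\beta D/\tau)^d$. Assign to its points disjoint, uniformly random committees of $M=\lfloor N/|\mathcal G|\rfloor$ peers. Each peer sends one report at its point. Call a field $g$ on $\mathcal B$ \emph{compatible} if it is outward and $\beta$-Lipschitz and if, at every $\theta\in\mathcal G$, more than $M/3$ reports are within $2\tau+\sqrt c\|g(\theta)\|$ of $g(\theta)$.

Fix $\theta\in\mathcal G$. By Hoeffding's inequality without replacement, the fraction of its committee in $\mathcal N(\theta)$ exceeds $\frac13+\frac{3\gamma}4$, except with probability $\exp(-M\gamma^2/8)$. By \eqref{eq:report}, the fraction of reports with error above $\tau$ is below $\frac{3\gamma}4$, except with the same probability. Hence $\nabla R$ is compatible except with probability
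\[
p_0\le2|\mathcal G|\exp(-M\gamma^2/8)\le\big(\eps/(8\beta D)\big)^2,
\]
where the last inequality follows from the assumption on $N$. If no field is compatible, return $0$.

Let $\Pi(g)=g/\max(\|g\|,\eps/2)$. The triangle inequality gives
\[
\|\Pi(g)-\Pi(g')\|\le\frac{2\|g-g'\|}{\max(\|g\|,\eps/2)} .
\]
The fields $\Pi\circ g$, for compatible $g$, are therefore outward, bounded by $1$ and $(4\beta/\eps)$-Lipschitz. Take three compatible fields, a point $\theta\in\mathcal B$ and a net point $\theta'$ within $\tau/\beta$ of it. Two of the three fields share a supporting report $\hat g$ at $\theta'$. Each of these two satisfies
\[
\|\Pi(g(\theta))-\Pi(\hat g)\|\le4\tau/\eps+8\tau/\eps+2\sqrt c\le0.08 .
\]
So Lemma~\ref{lem:two} applies with $\delta=0.16$. Since $6\delta<1$, it gives two points $\theta_1,\theta_2$, determined by the reports, such that every compatible $g$ has norm below $\eps/2$ at one of them.

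The target averages $\lceil64\sigma^2/\eps^2\rceil$ gradients at each of the two points and returns the one with the smaller estimated norm. The estimation errors satisfy $\E\|e_i\|^2\le\eps^2/64$. If $\nabla R$ is compatible, then $\|\nabla R(\hat\theta)\|\le\eps/2+\|e_1\|+\|e_2\|$. In any case $\|\nabla R\|\le2\beta D$ on $\mathcal B$, because $\nabla R$ has a zero there. By Minkowski's inequality,
\[
\big(\E\|\nabla R(\hat\theta)\|^2\big)^{1/2}\le\eps/2+\eps/4+2\beta D\sqrt{p_0}\le\eps .\qedhere
\]
\end{proof}

\subsection{Proof of Theorems~\ref{thm:half} and~\ref{thm:third}}
\label{app:lower}

We start with the standard two-point bound.

\begin{lemma}\label{lem:lecam}
If $K\le N/2$, reaching precision $\eps$ requires more than $\sigma^2/(64\eps^2)$ queries to the target, even for confined quadratic losses and fixed noiseless peers.
\end{lemma}

\begin{proof}
Give each of the losses $R_\pm(\theta)=\frac\beta2(\theta\mp4\eps/\beta)^2$ on $\R$ to at least $K$ peers. The target has one of them, with Gaussian noise of variance $\sigma^2$. After $T\le\sigma^2/(64\eps^2)$ queries to the target, the Kullback--Leibler divergence between the two transcripts is at most $32T\eps^2/\sigma^2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $|R_+'|+|R_-'|\ge8\eps$ everywhere, the two expected errors sum to at least $4\eps$.
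\end{proof}

Now take $n=2m\ell$ in Lemma~\ref{lem:hard} and split $v$ into $2m$ blocks of $\ell$ signs. For either family, let $\bar\jmath=\ell\lfloor\pre_v(\theta)/\ell\rfloor$. With $\xi\sim\mathrm{Bernoulli}(p)$, the oracle of the target returns
\[
\nabla f_\circ(\theta)+\sum_{j\le\bar\jmath}\nabla\varphi_j(\theta)+\frac\xi p\sum_{\bar\jmath<j\le\min(n,\bar\jmath+\ell)}\nabla\varphi_j(\theta).
\]
By Lemma~\ref{lem:hard}(iv), it is unbiased and its variance is at most $C_c^2\ell^4(1-p)/p$.

\begin{lemma}\label{lem:progress}
Let $v$ be uniformly random, $T\le m/(4p)$ and $2^\ell\ge4(T+1)$. Any algorithm that makes $T$ queries to the target outputs, with probability at least $1/2$, a point with $\pre_v<n/2$.
\end{lemma}

\begin{proof}
The peers do not depend on $v$, so their answers can be ignored. Let $\theta_1,\dots,\theta_T$ be the queries to the target, $\theta_{T+1}$ the output, and $k_t=\xi_1+\dots+\xi_t$. By Markov's inequality, $k_T<m$ with probability at least $3/4$. Condition on such a sequence $(\xi_t)$ and on the randomness of the algorithm.

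Let $\mathcal E_t$ be the event that $\pre_v(\theta_i)<\ell(k_{i-1}+1)$ for all $i\le t$. We claim that, on $\mathcal E_{t-1}$, the point $\theta_t$ equals a fixed function $\bar\theta_t$ of the first $k_{t-1}$ blocks of $v$. This is clear for $t=1$. If it holds for $t$, then on $\mathcal E_t$ the index $\bar\jmath$ at $\theta_t$ is at most $\ell k_{t-1}$ and is determined by those blocks. The answer involves one more block only if $\xi_t=1$. It is thus determined by the first $k_t$ blocks, which proves the claim for $t+1$.

Block $k_{t-1}+1$ is independent of $\bar\theta_t$, so the signs of $\bar\theta_t$ match it with probability at most $2^{-\ell}$. Hence $\mathcal E_{t-1}\setminus\mathcal E_t$ has probability at most $2^{-\ell}$, and $\mathcal E_{T+1}$ has probability at least $3/4$. On this event, $\pre_v(\theta_{T+1})<\ell m=n/2$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:half} and~\ref{thm:third}]
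Use the second family if $K\le N/2$ (Theorem~\ref{thm:half}) and the first if $K\le N/3$ (Theorem~\ref{thm:third}). Give each peer function to at least $K$ peers. For a scale $g>0$, replace every function $f$ by
\begin{equation}\label{eq:scale}
\theta\mapsto\frac{C_c\ell g^2}\beta\,f\Big(\frac{\beta\theta}{C_c\ell g}\Big),
\end{equation}
and rescale the oracle accordingly. This multiplies gradients by $g$, makes all losses $\beta$-smooth, and preserves similarity and confinement. The initial gap is at most $2C_c^2m\ell^3g^2/\beta$ and the variance is at most $C_c^2\ell^4g^2(1-p)/p$. Choose
\[
\ell=\lceil\ell_0+\log_2(8\Tloc)\rceil,\qquad g=4\ell\eps,\qquad m=\Big\lfloor\frac{\beta\Delta}{32C_c^2\ell^5\eps^2}\Big\rfloor,\qquad p=\min\Big(1,\frac{C_c^2\ell^4g^2}{\sigma^2}\Big).
\]
If $m=0$, the claimed bound follows from Lemma~\ref{lem:lecam}.

Otherwise $n\le\Tloc$, so Lemma~\ref{lem:hard} applies and all the required assumptions hold. Let $T\le m/(4p)$. Then $T\le\Tloc$, so Lemma~\ref{lem:progress} applies. By Lemma~\ref{lem:hard}(iii), the output has gradient norm at least $g/\ell=4\eps$ with probability at least $1/2$. The algorithm therefore misses precision $\eps$ for some $v$. Finally, $m/(4p)\ge\Tloc/(C\ell^{11})$ with $C$ depending only on $c$, and none of the functions depends on $N$.
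\end{proof}

\subsection{Proof of Corollary~\ref{cor:pl}}

\begin{proof}
The upper bound follows from the PL inequality and Theorem~\ref{thm:above} with $\eps^2=2\mu\rho$.

For the lower bound, use the first family with the scaling \eqref{eq:scale}. Keep the formulas for $\ell$ and $p$, with $\Tloc$ replaced by $\beta\sigma^2/(\mu^2\rho)$, and take
\[
m=\Big\lfloor\frac\beta{2C_c^2\ell^3\mu}\Big\rfloor,\qquad g^2=16C_c\mu\rho .
\]
If $m=0$, apply Lemma~\ref{lem:lecam} with curvature $\mu$ and $\eps^2=2\mu\rho$, noting that the excess loss of those quadratics is $|R'|^2/(2\mu)$.

Otherwise, by Lemma~\ref{lem:hard}(v), the target is PL with constant $\beta/(2C_c^2m\ell^3)\ge\mu$, and its initial gap is at most $16C_c\rho$. Where $\pre_v<n/2$, its excess loss is at least $C_cm\ell^3g^2/\beta\ge4\rho$. By Lemma~\ref{lem:progress}, the target needs more than $m/(4p)\ge\beta\sigma^2/(C\ell^7\mu^2\rho)$ queries, with $C$ depending only on $c$.
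\end{proof}

\end{document}
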